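\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Pref}{\mathsf{P}}
\newcommand{\Pu}{\mathsf{P}^{\mathrm{u}}}

\begin{document}

\title{Posetal Games with Communal Metrics:\\
A Short Existence Proof and Three Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a posetal game, each player ranks several cost metrics by a partial
order. Zanardi et al.\ stated that a finite game of this kind has a pure
Nash equilibrium if incomparable metrics are jointly communal and the
players' priorities are consistent. Their argument constructs a
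poset-valued potential. We give a short proof without a potential, taking
the conditions as printed and, as in the original proof, treating metrics
of different players as incomparable. As printed, consistency prevents
players from sharing a joint metric. Our proof also allows shared metrics
and arbitrary priorities, provided that a player's gain in a shared metric
is never cancelled exactly by the losses of the others. Some proviso is
unavoidable: if consistency is required only for distinct metrics, as the
original examples intend, the statement is false. The same argument handles
the variant in which communality counts only the other players' costs, when
the combined priorities are acyclic.
\end{abstract}

\section{Introduction}

A vehicle at an intersection has several concerns, and only some of them
can be ranked. Avoiding a collision comes before comfort, while comfort and
travel time may be left unordered. Some of these costs also depend on what
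the other vehicles do. The posetal games of Zanardi et al.~\cite{posetal}
model both features.

A planner that selects one trajectory per vehicle needs an equilibrium in
pure actions. The main existence theorem for posetal games
\cite[Thm.~26]{posetal} promises one under two conditions. Its proof unites
the players' posets, aggregates the joint metrics one after another, and
checks by cases that the resulting poset defines a potential.

It is enough to follow a single number. If the players could keep improving
around a cycle, the total of one suitably chosen metric would never rise,
and yet it would change at some step. This argument also shows which
hypotheses are doing the work. That matters here, because the formulas of
\cite{posetal} and the text around them do not always agree.

\subsection{Related Work}

The order on outcomes induced by a poset of metrics comes from the
rulebooks of Censi et al.~\cite{rulebooks}. Communal costs were introduced
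for lexicographic driving games in~\cite{udg} and extended to pairs of
metrics in~\cite{posetal}. Later work treats totally ordered
objectives~\cite{goop}, posetal games derived from legal
guidelines~\cite{legal}, and poset-valued outcomes in
co-design~\cite{codesign}. We know of no proof of the existence theorem
other than the original one.

Our ingredients are familiar. Obtaining an equilibrium from the absence of
improvement cycles is standard since Monderer and Shapley~\cite{ms}; see
\cite{hkm} for a lexicographic version. Adding up a joint metric over the
players is an idea of~\cite{udg,posetal}. Passing to a metric of maximal
priority resembles the argument of \cite[Lem.~6]{rulebooks}. No result of
these papers is used in our proofs.

\subsection{Statement of Contribution}

All results concern finite action sets and weak pure equilibria.
\begin{itemize}
\item We prove the existence theorem as printed, with the union of
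preferences taken to be disjoint as in the original proof. The same proof
covers shared joint metrics, with no assumption on priorities, if exact
cancellation is excluded (Thm.~\ref{thm:main}).
\item We prove the variant in which communality counts only the other
players, if the combined priorities are acyclic (Thm.~\ref{thm:others}).
\item We show that the theorem is false when consistency is imposed only on
distinct metrics, which appears to be the intended meaning. This happens
both for the displayed definition of communality and for its verbal
description. The theorem also fails if the union of preferences identifies
metrics that have the same label.
\end{itemize}

\paragraph*{Manuscript organization}
Sec.~\ref{sec:prelim} recalls preferences. Sec.~\ref{sec:games} states the
conditions and proves existence. Sec.~\ref{sec:examples} gives the
counterexamples and compares the readings. Numbered references to
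\cite{posetal} follow its arXiv version.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Preference]
A \emph{preference} on a set $\Gamma$ is a finite poset
$\Pref=\langle K,\preceq\rangle$ of \emph{labels}, with a \emph{metric}
$m^k\colon\Gamma\to\mathbb{R}_{\geq0}$ for each $k\in K$. Metrics are
costs. We say that $k$ \emph{outranks} $l$ if $l\prec k$.
\end{definition}

For a passage from $\gamma$ to $\gamma'$, write
$\Delta f=f(\gamma')-f(\gamma)$. We say that $f$ \emph{falls} if
$\Delta f<0$ and \emph{rises} if $\Delta f>0$.

\begin{definition}[Induced order {\cite[Def.~5]{rulebooks}}]
We write $\gamma'\precsim\gamma$ if, for every $l$ with $\Delta m^l>0$,
there is a $k\succ l$ with $\Delta m^k<0$. We say that $\gamma'$ is
\emph{strictly preferred} to $\gamma$ if $\gamma'\precsim\gamma$ holds and
$\gamma\precsim\gamma'$ fails.
\end{definition}

Thus, in passing to a strictly preferred element,
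\begin{itemize}
\item[(a)] some metric falls, since otherwise $\gamma\precsim\gamma'$ would
hold vacuously;
\item[(b)] every metric that rises is outranked by one that falls.
\end{itemize}
We need nothing else about the induced order, not even transitivity.

\section{Finite Posetal Games}\label{sec:games}

\begin{definition}[Finite posetal game]
There is a finite set $\A$ of players. Player $i$ has a finite nonempty
action set $\Gamma_i$ and a preference
$\Pref_i=\langle K_i,\preceq_i\rangle$, with metrics $m_i^k$, on the set of
profiles $\Gamma=\prod_j\Gamma_j$.
\end{definition}

Player $i$ \emph{holds} the labels in $K_i$. Let $\A^l$ be the set of
holders of $l$. We call $l$ \emph{shared} if $|\A^l|\geq2$, and we define
its \emph{total} by
\[
T^l=\sum_{j\in\A^l}m_j^l .
\]
A label is \emph{personal} if each $m_j^l$ depends on $\gamma_j$ alone, and
\emph{joint} otherwise. We give the personal metrics of different players
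different labels, so that only joint labels can be shared. This renaming
changes neither the game nor the totals of joint labels, which are the only
totals on which we shall use a hypothesis.

\begin{definition}[Equilibrium]
A \emph{move} of player $i$ is a passage $\gamma\to\gamma'$ that changes
only the action of $i$, who is called the \emph{mover}. It is
\emph{improving} if $i$ strictly prefers $\gamma'$ to $\gamma$. A
\emph{pure Nash equilibrium} (NE) is a profile with no improving move. An
\emph{improvement cycle} is a nonempty sequence of consecutive improving
moves that returns to its starting profile.
\end{definition}

This is the weak NE of \cite[Def.~14]{posetal}. Strict NE cannot be
guaranteed, as games with constant metrics show. Since $\Gamma$ is finite,
in a game without improvement cycles every sequence of improving moves is
finite, and one that cannot be extended ends at a pure NE.

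\subsection{Existence of Pure Equilibria}

\paragraph{Communal metrics}
We start from the definition as it is displayed in the source.

\begin{definition}[{\cite[Def.~23]{posetal}}]
A pair of labels $(k,l)$ is \emph{jointly communal} if, for all $i\in\A^k$
and all $\gamma,\gamma'\in\Gamma$,
\begin{equation}\label{eq:communal}
\Delta m_i^k<0\ \Longrightarrow\ \Delta T^l\leq0 .
\end{equation}
\end{definition}

Let $\Pu$ be the disjoint union of the posets $\Pref_i$, so that metrics of
different players are incomparable. This is how the union is formed in
\cite[Figs.~4 and~5]{posetal} and in the original proof.

\begin{condition}[{\cite[Cond.~24]{posetal}}]\label{cond:communal}
If $m_i^k$ and $m_j^l$ are incomparable in $\Pu$, then $(k,l)$ is jointly
communal.
\end{condition}

We use only the following consequence.
\begin{itemize}
\item[(C)] If a move of $i$ lowers a metric of $i$, and a player $j\neq i$
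holds $l$, then $T^l$ does not rise.
\end{itemize}
For joint $l$ this is \eqref{eq:communal}, because $m_j^l$ is incomparable
with every metric of $i$. For personal $l$, the total $T^l=m_j^l$ does not
depend on the action of $i$.

\paragraph{Consistency and cancellation}
The second hypothesis of the source reads as follows.

\begin{condition}[{\cite[Cond.~25]{posetal}}]\label{cond:consistent}
If $k,l$ are joint labels and $k\preceq_i l$, then no player $j\neq i$ has
$l\preceq_j k$.
\end{condition}

As printed, this includes $k=l$, and so it forbids shared labels. The
caption of \cite[Fig.~5]{posetal} indicates that only $k\neq l$ was meant.
With that restriction the theorem is false (Ex.~\ref{ex:cancel}). To cover
shared labels we use the next condition.

\begin{condition}[No exact cancellation]\label{cond:cancel}
If a move of $i$ lowers $m_i^l$, then $\Delta T^l\neq0$.
\end{condition}

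This is automatic for an unshared label, so Cond.~\ref{cond:consistent}
implies Cond.~\ref{cond:cancel}. It is also automatic for a label whose
holders all use the same function, and for a label in which a mover's gain
never increases the sum of the others' costs. The original proof relies on
it too: case~a) there asserts that a gain in a joint metric improves the
aggregate of that metric, whereas \eqref{eq:communal} gives only a weak
inequality.

\paragraph{The theorem}
Its first case is \cite[Thm.~26]{posetal} as printed.

\begin{theorem}\label{thm:main}
Let a finite posetal game satisfy Cond.~\ref{cond:communal}, together with
Cond.~\ref{cond:consistent} or, more generally, Cond.~\ref{cond:cancel}.
Then it has no improvement cycle, and hence it has a pure NE.
\end{theorem}

\begin{proof}
Suppose there is an improvement cycle. Call a label \emph{active} if, at
some step of the cycle, the mover lowers its own metric with that label.
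Active labels exist by~(a). Let $l$ be a shared active label if there is
one. Otherwise, take a player who holds an active label, and let $l$ be
maximal among that player's active labels.

No step raises $T^l$. Indeed, let $i$ be the mover. If another player holds
$l$, then (a) and (C) give $\Delta T^l\leq0$. If $i$ is the only holder,
then $T^l=m_i^l$ and $l$ was chosen maximal, so (b) gives
$\Delta T^l\leq0$.

Since the cycle returns to its start, $T^l$ is constant along it. This
contradicts Cond.~\ref{cond:cancel} at a step that makes $l$ active.
\end{proof}

\begin{remark}
The theorem includes the convergence of strictly better responses noted in
\cite{posetal}. If a potential is wanted, the length of the longest
sequence of improving moves from $\gamma$ is one: it falls at every
improving move.
\end{remark}

\subsection{Counting Only the Other Players}

The sentence that introduces \cite[Def.~23]{posetal} differs from the
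displayed formula. It speaks of unilateral deviations, and of their effect
on the other players. This \emph{verbal form} of joint communality asks
that, for every $i\in\A^k$ and every move of $i$,
\begin{equation}\label{eq:others}
\Delta m_i^k<0\ \Longrightarrow\
\sum_{j\in\A^l\setminus\{i\}}\Delta m_j^l\leq0 .
\end{equation}
With this form, Cond.~\ref{cond:communal} gives \eqref{eq:others} for all
pairs $(k,l)$, since the sum vanishes unless $l$ is a joint label held by
another player.

Let $\sqsubset$ be the transitive closure of $\bigcup_i\prec_i$, as a
relation on labels. We call the priorities \emph{acyclic} if $\sqsubset$ is
irreflexive. This is what the original proof needs for its aggregated
relation to be a poset.

\begin{theorem}\label{thm:others}
Let a finite posetal game have acyclic priorities and satisfy
\eqref{eq:others} for all pairs $(k,l)$ with $l\not\sqsubset k$. Then it
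has no improvement cycle, and hence it has a pure NE. In particular, this
holds under Cond.~\ref{cond:consistent} and the verbal form of
Cond.~\ref{cond:communal}.
\end{theorem}

\begin{proof}
Given an improvement cycle, let $l$ be $\sqsubset$-maximal among its active
labels. At each step the mover $i$ lowers some $m_i^k$. This $k$ is active,
so $l\not\sqsubset k$, and by \eqref{eq:others} the others' part of $T^l$
does not rise. The mover's part, if there is one, does not rise by (b) and
maximality, and it falls at a step that makes $l$ active. So $T^l$ strictly
decreases around the cycle, which is impossible.

For the last claim, Cond.~\ref{cond:consistent} makes the sets $K_i$
disjoint, so the priorities are acyclic.
\end{proof}

\begin{remark}\label{rem:global}
One could also read Cond.~\ref{cond:communal} with the sum of
\eqref{eq:others} but over all pairs of profiles. Then no further condition
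is needed. Suppose a move of $i$ lowers $m_i^k$ and raises $m_j^l$, with
$j\neq i$. By \eqref{eq:others}, $m_h^l$ falls for some third player $h$.
So $l$ is shared, and \eqref{eq:others} holds for $(l,l)$. Applied to $h$,
it gives $\Delta T^l<0$. Applied to $j$ with the profiles exchanged, it
gives $\Delta T^l>0$, a contradiction. Hence a move that lowers a metric of
the mover raises no metric of another player. If we now give every metric
its own label, (C) and Cond.~\ref{cond:cancel} hold, and the proof of
Thm.~\ref{thm:main} applies.
\end{remark}

\section{Three Games without Pure Equilibria}\label{sec:examples}

In each example, players 1 and 2 choose actions in $\{0,1\}$. Let
$f(\gamma)=1$ if $\gamma_1=\gamma_2$, and $f(\gamma)=0$ otherwise. Either
player can flip $f$ by a move.

\subsection{Consistency for Distinct Labels Only}

\begin{example}[Displayed form]\label{ex:cancel}
Two players hold a single joint label $a$, with $m_1^a=f$ and $m_2^a=1-f$.
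One may think of an unavoidable collision whose cost is charged to whichever
driver is at fault. The total is constant, so \eqref{eq:communal} holds for
all pairs of profiles. Cond.~\ref{cond:consistent} is vacuous for
$k\neq l$. Yet player 1 has an improving move when $f=1$, and player 2 has
one when $f=0$. This is the matching pennies game of
\cite[Fig.~6]{posetal}, with its two metrics given the same label. It shows
that Cond.~\ref{cond:cancel} cannot be dropped from Thm.~\ref{thm:main}.
\end{example}

\begin{example}[Verbal form]\label{ex:cycle}
Add a third player with a single action. All three players hold the joint
labels $a,b,c,d$, with
\begin{gather*}
m_i^a=m_i^c=f,\qquad m_i^b=m_i^d=1-f\qquad(i=1,2),\\
m_3^l=1-m_1^l\qquad(l=a,b,c,d).
\end{gather*}
The only strict priorities are
\[
a\succ_1 b,\quad c\succ_1 d,\qquad b\succ_2 c,\quad d\succ_2 a .
\]
No pair of distinct labels is ranked by two players, so
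Cond.~\ref{cond:consistent} holds for $k\neq l$. When player 1 or 2 moves,
the metrics of the other two players sum to $1$ in every label, so
\eqref{eq:others} holds for all $(k,l)$. Lowering $f$ is improving for
player 1, and raising $f$ is improving for player 2. There is no pure NE,
so acyclicity cannot be weakened to pairwise consistency in
Thm.~\ref{thm:others}.
\end{example}

\subsection{Identifying Equal Labels}

A comment after \cite[Cond.~24]{posetal} suggests forming $\Pu$ on the
labels themselves, so that equally labelled metrics become one element.
This reading fails even with Cond.~\ref{cond:consistent} as printed.

\begin{example}\label{ex:merge}
There are two players. For this example only, they hold a common personal
label $p$, with $m_i^p=\gamma_i$. Player 1 also holds $a\succ_1p$, and
player 2 holds $b\succ_2p$, where
\[
m_1^a=1-\gamma_1\gamma_2,\qquad m_2^b=(1-\gamma_1)(1-\gamma_2).
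\]
No joint label is shared, so Cond.~\ref{cond:consistent} holds. The only
incomparable labels are $a$ and $b$. The values of $(m_1^a,m_2^b)$ are
$(0,0)$, $(1,0)$ and $(1,1)$, so one coordinate never falls while the other
rises. Thus $(a,b)$ and $(b,a)$ are jointly communal in each of the above
senses. However, the profiles
\[
(1,0)\to(0,0)\to(0,1)\to(1,1)\to(1,0)
\]
form an improvement cycle. In the first and last steps the mover lowers $p$
and leaves its joint metric unchanged. In the other two it lowers its joint
metric. The cycle visits every profile, so there is no pure NE.
\end{example}

\subsection{Discussion}

Table~\ref{tab:readings} settles each reading considered above for the
disjoint union. Ex.~\ref{ex:merge} refutes all of them for the union that
identifies labels.

\begin{table}[t]
\centering
\caption{Validity of the existence theorem, with $\Pu$ a disjoint union}
\label{tab:readings}
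\begin{tabular}{@{}llll@{}}
\toprule
Sum over & Required for & Cond.~\ref{cond:consistent} as printed
 & Only $k\neq l$\\
\midrule
all holders & all pairs & true (Thm.~\ref{thm:main})
 & false (Ex.~\ref{ex:cancel})\\
all holders & moves & true (Thm.~\ref{thm:main})
 & false (Ex.~\ref{ex:cancel})\\
the others & moves & true (Thm.~\ref{thm:others})
 & false (Ex.~\ref{ex:cycle})\\
the others & all pairs & true (Thm.~\ref{thm:others})
 & true (Rem.~\ref{rem:global})\\
\bottomrule
\end{tabular}
\end{table}

Under Cond.~\ref{cond:cancel}, Thm.~\ref{thm:main} allows players to rank
two shared metrics in opposite orders. This may seem to contradict the
second game of \cite[Fig.~6]{posetal}, which has opposite rankings and no
pure NE. That game violates (C): an improving move of player 2 lowers its
top metric by $1/2$ and raises both metrics of player 1 by $1$.

\section{Conclusions}

The existence theorem for finite posetal games, with its conditions as
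printed and a disjoint union of preferences, follows by watching one total
around an improvement cycle. When players share joint metrics, pairwise
consistency of priorities does not suffice for either the displayed or the
verbal form of communality. For the displayed form it can be replaced by
the absence of exact cancellation, and for the verbal form by acyclicity of
the combined priorities. Neither replacement is claimed to be necessary for
a particular game to have an equilibrium.

\end{document}
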